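# A short proof of second-order sufficient optimality conditions for the cooling of multiphase steel

Claude

*Autonomous unpublished manuscript*

**Abstract**

A control problem for the cooling of multiphase steel, due to Hömberg, Krumbiegel and Togobytska, is revisited. A heat equation on a bounded Lipschitz domain in three dimensions is coupled to a rate law, and the control is a time-dependent heat transfer coefficient with box constraints and a positive Tikhonov weight. The data are bounded, and the rate function is bounded with locally Lipschitz second derivative. A short direct proof is given that a stationary control has quadratic growth if the second variation is coercive on admissible directions vanishing on the strongly active set. A factor missing from the printed definition of that set is restored, and an example shows that this is necessary. The proof rests on one energy estimate and one exact identity for the cost. It gives growth in an $L^2$-neighbourhood, where the original theorem asserts it in an $L^\infty$-neighbourhood.

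**Keywords:** Multiphase steel; Boundary coefficient control; Second-order sufficient conditions

## 1 Introduction

The ferrite content of hot-rolled dual phase steel is set by water cooling after the last rolling stand. Hömberg, Krumbiegel and Togobytska [9] formulated the choice of a cooling strategy as an optimal control problem for the temperature and the ferrite fraction. The problem is not convex, so a stationary control need not be a local minimizer. Their main theoretical result, Theorem 5 of [9], gives a second-order condition under which it is one. The purpose of this note is a simpler proof of that theorem.

The proof in [9] passes through the calculus of the control-to-state map. This map is shown to be Lipschitz continuous in the maximum norm and twice Fréchet differentiable. The linearized states and adjoint states at nearby controls are then compared, and the last part of the argument is delegated to Tröltzsch [11, Theorem 5.17]. Another route is the abstract theorem of Casas and Tröltzsch [6]. It yields growth in an $L^2$-neighbourhood, and it requires positivity only on the critical cone. It is proved by contradiction and weak compactness, and to apply it one must establish that the reduced cost is of class $C^2$ and verify continuity properties of its derivatives. Casas and Mateos [5] recently gave a second-order analysis for Robin coefficient control of a scalar semilinear equation, again starting from a $C^2$ control-to-state map.

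The proof below uses no differentiability or maximum-norm continuity of this map, no adjoint state except the given one, and no compactness. We write the increment of the cost exactly, and we compare the increment of the state with the linearized state of the *inactive part* of the control increment. The energy estimate bounds the effect of the active part by its $L^{4/3}$-norm, which the first-order term absorbs up to a cubic error.

The individual devices have precedents. Strongly active sets go back to Dontchev, Hager, Poore and Yang [8], and their use for boundary control is found in Casas, Tröltzsch and Unger [7] and in [11]. Exact expansions of the cost are classical. The version closest to ours is that of Aronna, Bonnans and Kröner [1, Proposition 3.1 and Corollary 3.2], for bilinear systems with a bounded control operator. Expansions under a splitting of the control into parts with disjoint supports are known as decomposition principles, see Bonnans and Osmolovskii [3] and also [2]. Interpolation between $L^1$ and $L^2$ on the active set was used by Tröltzsch and Wachsmuth [12] for the Navier–Stokes equations. Our contribution is to combine these devices in a single estimate, Lemma 3, from which the theorem follows in a few lines.

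Section 2.1 states the problem, and Sects. 2.2 and 2.3 contain the proof. Section 2.4 checks that the states and adjoint states named in the theorem exist, so that no result of [9] is used. Section 3 gives an example concerning two details of [9].

## 2 The optimal control problem

### 2.1 Problem formulation and assumptions

Let $Q=\Omega\times(0,T)$, let $\Gamma_1\subset\partial\Omega$ be the cooled part of the boundary, and put $\Sigma_1=\Gamma_1\times(0,T)$ and $\Sigma_2=(\partial\Omega\setminus\Gamma_1)\times(0,T)$. Problem (P) is to minimize

$$
J(\theta,f,u)=\frac{\alpha_1}{2}\int_\Omega (f(T)-f_d)^2\,dx+\frac{\alpha_2}{2}\iint_Q(\theta-\theta_d)^2\,dx\,dt+\frac{\alpha_3}{2}\int_0^Tu^2\,dt
$$

over $U_{\rm ad}=\{u\in L^\infty(0,T):u_a\le u\le u_b\}$, subject to

$$
\begin{aligned}
&f_t=G(\theta,f),\qquad \rho c_p\theta_t-k\Delta\theta=\rho Lf_t &&\text{in }Q,\\
&-k\,\partial_n\theta=u\beta(\theta-\theta_w)\ \text{ on }\Sigma_1,\qquad \partial_n\theta=0&&\text{on }\Sigma_2,\\
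&\theta(0)=\theta_0,\qquad f(0)=0&&\text{in }\Omega.
\end{aligned}\tag{1}
$$

The constants $\rho,c_p,k,L,\alpha_1,\alpha_2,\alpha_3$ are positive, and $0\le u_a\le u_b<\infty$. Our hypotheses are those of [9].

**Assumptions**

- (A1) $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain.
- (A2) $G\in C^2(\mathbb R^2)$, $|G|\le M$, and $G''$ is Lipschitz continuous on bounded sets.
- (A3) $\beta,\theta_w\in L^\infty(\Sigma_1)$, $\theta_0\in C(\bar\Omega)$ and $\theta_d\in L^\infty(Q)$.
- (A4) $f_d\in L^\infty(\Omega)$ and $0\le f_d\le1$.

Solutions are understood weakly in the space

$$
\mathcal X=W(0,T)\times H^1(0,T;L^2(\Omega)),\qquad W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*).
$$

We say that $Y=(y,z)\in\mathcal X$ has *source* $F\in L^2(Q)$ and *flux* $g\in L^2(\Sigma_1)$ if $z_t=F$ and

$$
\rho c_p\langle y_t,\varphi\rangle+k\int_\Omega\nabla y\cdot\nabla\varphi\,dx+\int_{\Gamma_1}g\varphi\,d\sigma=\rho L\int_\Omega F\varphi\,dx \tag{2}
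$$

for all $\varphi\in H^1(\Omega)$ and almost all $t$. Thus the state $X=(\theta,f)$ of a control $u$ has source $G(X)$ and flux $u\beta(\theta-\theta_w)$. We write $j(u)=J(\theta,f,u)$.

Throughout, $\bar u\in U_{\rm ad}$ is a fixed control with bounded state $\bar X=(\bar\theta,\bar f)$. For $h\in L^\infty(0,T)$, the *linearized state* $X_h=(\theta_h,f_h)\in\mathcal X$ is defined by $X_h(0)=0$ and

$$
\text{source }\ G'(\bar X)X_h,\qquad\text{flux }\ \bar u\beta\theta_h+h\beta(\bar\theta-\theta_w). \tag{3}
$$

The letter $C$ denotes constants that depend only on the data and on the maximum norms of $\bar X$ and of the adjoint state introduced below.

### 2.2 Analysis of the state system

We write $\|\cdot\|_a$, $\|\cdot\|_{a,b}$ and $\|\cdot\|_{a,\Gamma}$ for the norms of $L^a(0,T)$, $L^a(0,T;L^b(\Omega))$ and $L^a(0,T;L^2(\Gamma_1))$, respectively. The energy norm of $Y=(y,z)$ is

$$
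\|Y\|_V=\max_{0\le t\le T}\|Y(t)\|_{L^2(\Omega)}+\|\nabla y\|_{L^2(Q)}.
$$

We use the product rule in $W(0,T)$, the embedding $H^1(\Omega)\hookrightarrow L^4(\Omega)$, and the trace inequality [4, Theorem 1.6.6]

$$
\|\varphi\|^2_{L^2(\partial\Omega)}\le C\|\varphi\|_{L^2(\Omega)}\|\varphi\|_{H^1(\Omega)}. \tag{4}
$$

The last two give

$$
\|y\|_{2,4}+\|y\|_{4,\Gamma}\le C\|Y\|_V. \tag{5}
$$

**Lemma 1** *Assume* (A1). *Let $Y=(y,z)\in\mathcal X$ with $Y(0)=0$ have source $F$ and flux $g$. Suppose that*

$$
|F|\le K|Y|+r,\qquad |g|\le K|y|+s
$$

*with a constant $K$ and nonnegative functions $r\in L^1(0,T;L^2(\Omega))$ and $s\in L^{4/3}(0,T;L^2(\Gamma_1))$. Then, with $C$ depending also on $K$,*

$$
\|Y\|_V\le C\big(\|r\|_{1,2}+\|s\|_{4/3,\Gamma}\big).
$$

*Proof* Take $\varphi=y$ in (2), multiply $z_t=F$ by $z$, and add. By (4) and Young's inequality,

$$
K\|y\|^2_{L^2(\Gamma_1)}\le\tfrac k2\|\nabla y\|^2_{L^2(\Omega)}+C\|y\|^2_{L^2(\Omega)}.
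$$

Hence $a(t)=\int_\Omega(\rho c_py^2+z^2)\,dx$ satisfies

$$
a'+k\|\nabla y\|^2_{L^2(\Omega)}\le Ca+C\|r\|_{L^2(\Omega)}\|Y\|_{L^2(\Omega)}+2\|s\|_{L^2(\Gamma_1)}\|y\|_{L^2(\Gamma_1)}.
$$

Gronwall's and Hölder's inequalities yield

$$
\|Y\|_V^2\le C\big(\|r\|_{1,2}\|Y\|_V+\|s\|_{4/3,\Gamma}\|y\|_{4,\Gamma}\big),
$$

and (5) finishes the proof. □

Next, we note that for $n=0,1,2$ and **all** $\xi\in\mathbb R^2$,

$$
\Big|G(\bar X+\xi)-\sum_{i=0}^n\frac1{i!}G^{(i)}(\bar X)\xi^i\Big|\le C|\xi|^{n+1}\quad\text{a.e. in }Q. \tag{6}
$$

For $|\xi|\le1$ this is Taylor's theorem, because $\bar X$ is bounded. For $|\xi|>1$ the left-hand side is at most $C|\xi|^n$, because $G$ is bounded. As a result, we shall need no pointwise estimate of a perturbed temperature.

Now let $u\in U_{\rm ad}$ have state $X$, and let $A\subset(0,T)$ be measurable. We put

$$
\begin{gathered}
v=u-\bar u,\qquad w=\chi_Av,\qquad h=v-w,\\
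Y=(y,z)=X-\bar X,\qquad R=G(X)-G(\bar X)-G'(\bar X)Y.
\end{gathered}\tag{7}
$$

**Lemma 2** *Assume* (A1)–(A4). *With the notation* (7),

$$
\|Y\|_V+\|X_h\|_V+\|Y\|_{2,4}\le C\|v\|_2, \tag{8}
$$

$$
\|Y-X_h\|_V\le C\big(\|v\|_2^2+\|w\|_{4/3}\big). \tag{9}
$$

*Proof* The difference $Y$ vanishes at $t=0$ and has

$$
\text{source }\ G(X)-G(\bar X),\qquad\text{flux }\ u\beta y+v\beta(\bar\theta-\theta_w). \tag{10}
$$

By (6), the source is bounded by $C|Y|$. Lemma 1 with $r=0$ and $s=C|v|$ gives $\|Y\|_V\le C\|v\|_2$. Applied to (3), it likewise gives $\|X_h\|_V\le C\|h\|_2\le C\|v\|_2$.

Furthermore, $|z|\le2MT$ and $|z_t|\le C(|y|+|z|)$. Gronwall's inequality for $\|z(t)\|_{L^4(\Omega)}$ therefore shows that $\|z\|_{\infty,4}\le C\|y\|_{1,4}$. Together with (5), this proves (8).

Subtracting (3) from (10), we see that $E=Y-X_h$ has

$$
\text{source }\ G'(\bar X)E+R,\qquad\text{flux }\ \bar u\beta(y-\theta_h)+w\beta(\bar\theta-\theta_w)+v\beta y.
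$$

By (5), (6), (8) and Hölder's inequality,

$$
\|R\|_{1,2}\le C\|Y\|^2_{2,4}\le C\|v\|_2^2,\qquad \|vy\|_{4/3,\Gamma}\le\|v\|_2\|y\|_{4,\Gamma}\le C\|v\|_2^2.
$$

Lemma 1 with $r=|R|$ and $s=C(|w|+|vy|)$ gives (9). □

### 2.3 Optimality conditions

Let $(\bar p,\bar q)\in\mathcal X$ be a bounded weak solution of the adjoint system. With $\mu=\rho L\bar p+\bar q$, this system reads

$$
\begin{aligned}
&-\bar q_t=G_f(\bar X)\mu,\qquad -\rho c_p\bar p_t-k\Delta\bar p=G_\theta(\bar X)\mu+\alpha_2(\bar\theta-\theta_d)&&\text{in }Q,\\
&-k\,\partial_n\bar p=\bar u\beta\bar p\ \text{ on }\Sigma_1,\qquad\partial_n\bar p=0&&\text{on }\Sigma_2,\\
&\bar p(T)=0,\qquad\bar q(T)=\alpha_1(\bar f(T)-f_d)&&\text{in }\Omega.
\end{aligned}\tag{11}
$$

Define

$$
d(t)=\alpha_3\bar u(t)-\int_{\Gamma_1}\beta\bar p(\bar\theta-\theta_w)\,d\sigma,\qquad A_\tau=\{t\in(0,T):|d(t)|>\tau\}.
$$

The first-order condition [9, (25)] is

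$$
\int_0^Td\,(u-\bar u)\,dt\ge0\quad\text{for all }u\in U_{\rm ad}. \tag{12}
$$

For $Y=(y,z)$ and $\tilde Y=(\tilde y,\tilde z)$ we introduce the bilinear forms

$$
\begin{aligned}
B(Y,\tilde Y)&=\alpha_1\int_\Omega z(T)\tilde z(T)\,dx+\iint_Q\big(\alpha_2y\tilde y+\mu\,G''(\bar X)[Y,\tilde Y]\big)\,dx\,dt,\\
b(h,Y)&=\iint_{\Sigma_1}\beta\bar p\,h\,y\,d\sigma\,dt.
\end{aligned}
$$

The form $B$ is symmetric. The boundedness of $\bar X,\bar p,\bar q$ and (5) give

$$
|B(Y,\tilde Y)|\le C\|Y\|_V\|\tilde Y\|_V,\qquad|b(h,Y)|\le C\|h\|_{4/3}\|Y\|_V. \tag{13}
$$

The second variation is

$$
\mathcal Q(h)=\alpha_3\|h\|_2^2+B(X_h,X_h)-2b(h,X_h).
$$

It is denoted by $j''(\bar u)h^2$ in [9], and Remark 2 verifies that the two agree. The second-order condition is the following: there are $\tau,\delta>0$ such that

$$
\mathcal Q(h)\ge\delta\|h\|_2^2\quad\text{whenever }\bar u+h\in U_{\rm ad}\text{ and }h=0\text{ a.e. on }A_\tau. \tag{SSC}
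$$

*Remark* 1 The factor $\beta$ is missing from the printed definition of $A_\tau$ in [9] and from the boundary term of formula (27) there. It is present in formulas (25) and (32) of that paper, and we treat the two omissions as misprints. Section 3 shows that the theorem would be false if $A_\tau$ were defined without $\beta$.

**Theorem 1** *Assume* (A1)–(A4). *Let $\bar u\in U_{\rm ad}$, with its bounded state and adjoint state, satisfy* (12) *and* (SSC). *Put $\gamma=\min\{\delta,\alpha_3\}$. Then there is a constant $C_\tau>0$ such that*

$$
j(u)\ge j(\bar u)+\frac\gamma2\|u-\bar u\|_2^2-C_\tau\|u-\bar u\|_2^3\quad\text{for all }u\in U_{\rm ad}. \tag{14}
$$

*In particular, with $\varepsilon=\gamma/(4C_\tau)$,*

$$
j(u)\ge j(\bar u)+\frac\gamma4\|u-\bar u\|_2^2\quad\text{for all }u\in U_{\rm ad}\text{ with }\|u-\bar u\|_2\le\varepsilon. \tag{15}
$$

The ball in (15) contains the $L^\infty$-ball of radius $\varepsilon/\sqrt T$, so Theorem 1 includes Theorem 5 of [9]. The proof rests on the following expansion, which uses neither (12) nor (SSC).

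**Lemma 3** *Assume* (A1)–(A4). *There is a constant $C_0>0$, independent of $u\in U_{\rm ad}$ and of $A$, such that with the notation* (7),

$$
\Big|j(u)-j(\bar u)-\int_0^Td\,v\,dt-\frac12\mathcal Q(h)-\frac{\alpha_3}2\|w\|_2^2\Big|\le C_0\big(\|v\|_2^3+\|v\|_2\|w\|_{4/3}\big). \tag{16}
$$

*Proof* We compute the time derivative of $\int_\Omega(\rho c_py\bar p+z\bar q)\,dx$ from (10) and (11), and integrate over $(0,T)$. The gradient terms cancel, as do the terms containing $\bar u\beta y\bar p$ and $\mu G'(\bar X)Y$. What remains is

$$
\begin{aligned}
&\alpha_1\int_\Omega(\bar f(T)-f_d)z(T)\,dx+\alpha_2\iint_Q(\bar\theta-\theta_d)y\,dx\,dt\\
&\qquad=\iint_Q\mu R\,dx\,dt-\iint_{\Sigma_1}v\beta\bar p\,(\bar\theta-\theta_w+y)\,d\sigma\,dt.
\end{aligned}
$$

Expanding the three squares in $J$ and inserting this formula, we obtain the exact identity

$$
j(u)-j(\bar u)=\int_0^Td\,v\,dt+\frac{\alpha_3}2\|v\|_2^2+\frac12B(Y,Y)-b(v,Y)+I,
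$$

where

$$
I=\iint_Q\mu\big(R-\tfrac12G''(\bar X)[Y,Y]\big)\,dx\,dt.
$$

By (6), the Cauchy–Schwarz inequality and (8),

$$
|I|\le C\iint_Q|Y|^3\,dx\,dt\le C\|Y\|_{\infty,2}\|Y\|^2_{2,4}\le C\|v\|_2^3.
$$

Since $hw=0$, we have $\|v\|_2^2=\|h\|_2^2+\|w\|_2^2$. With $E=Y-X_h$, the expression inside the absolute value in (16) therefore equals

$$
\tfrac12B(E,Y+X_h)-b(h,E)-b(w,Y)+I.
$$

By (13) and (8), its first three terms are bounded in absolute value by $C\|v\|_2(\|E\|_V+\|w\|_{4/3})$. Now apply (9). □

*Proof of Theorem* 1 Let $u\in U_{\rm ad}$ and take $A=A_\tau$ in (7). Any control that equals $u$ on a measurable set and $\bar u$ elsewhere is admissible. In particular $\bar u+h\in U_{\rm ad}$, so (SSC) gives

$$
\frac12\mathcal Q(h)+\frac{\alpha_3}2\|w\|_2^2\ge\frac\gamma2\|v\|_2^2.
$$

Testing (12) with $\bar u+\chi_{\{d\,v<0\}}v$ shows that $d\,v\ge0$ almost everywhere. Hence

$$
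\int_0^Td\,v\,dt\ge\tau\|w\|_1.
$$

Hölder's inequality gives $\|w\|_{4/3}\le\|w\|_1^{1/2}\|w\|_2^{1/2}$. Thus, by Young's inequality,

$$
C_0\|v\|_2\|w\|_{4/3}\le C_0\|v\|_2^{3/2}\|w\|_1^{1/2}\le\tau\|w\|_1+\frac{C_0^2}{4\tau}\|v\|_2^3.
$$

Inserting these three estimates into (16) proves (14) with $C_\tau=C_0+C_0^2/(4\tau)$. Inequality (15) follows. □

*Remark* 2 If $\bar u+h\in U_{\rm ad}$, then Lemma 3 with $A=\emptyset$ gives

$$
j(\bar u+sh)=j(\bar u)+s\int_0^Td\,h\,dt+\frac{s^2}2\mathcal Q(h)+O(s^3),\qquad 0\le s\le1. \tag{17}
$$

By uniqueness of Taylor coefficients, $\mathcal Q(h)=j''(\bar u)h^2$ for every direction occurring in (SSC). Formula (17) also shows that every local minimizer satisfies (12).

### 2.4 Solvability of the state and adjoint systems

The states, linearized states and adjoint state are part of the statement of the theorem, both here and in [9]. For completeness we derive their existence from a standard fact about the linear heat equation [11, Theorem 5.5], see also [10].

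Under (A1), let $r\in L^5(Q)$, $g\in L^5(\partial\Omega\times(0,T))$ and $y_0\in C(\bar\Omega)$. Then the problem

$$
\rho c_py_t-k\Delta y=r,\qquad -k\,\partial_ny=g,\qquad y(0)=y_0
$$

has a unique weak solution $y\in W(0,T)$. It is continuous on $\bar Q$ and satisfies

$$
\|y\|_{C(\bar Q)}\le C\big(\|r\|_{L^5}+\|g\|_{L^5}+\|y_0\|_{C(\bar\Omega)}\big). \tag{18}
$$

**Lemma 4** *Assume* (A1)–(A4). *Every control in $U_{\rm ad}$ has a unique state in $\mathcal X$. System* (3) *has a unique solution in $\mathcal X$ for every $h\in L^\infty(0,T)$, and* (11) *has a solution in $\mathcal X$. All these solutions belong to $C(\bar Q)\times L^\infty(Q)$.*

*Proof* Consider a system

$$
\rho c_py_t-k\Delta y=\Phi_1(x,t,Y),\qquad z_t=\Phi_2(x,t,Y),\qquad-k\,\partial_ny=\Phi_3(x,t,y)
$$

with initial values in $C(\bar\Omega)\times L^\infty(\Omega)$. Suppose that the $\Phi_i$ are measurable in $(x,t)$, bounded at $Y=0$, and uniformly Lipschitz in $Y$. Freezing the right-hand sides defines a map $\mathcal T$ of $C(\bar Q)\times L^\infty(Q)$ into itself. Let $|\cdot|_t$ be the maximum norm on $\Omega\times(0,t)$. Applying (18) to data cut off after time $t$, we find

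$$
|\mathcal TY-\mathcal T\tilde Y|_t^5\le C\int_0^t|Y-\tilde Y|_s^5\,ds.
$$

So some power of $\mathcal T$ is a contraction, and the fixed point of $\mathcal T$ is a solution in $\mathcal X$. This covers (3) and, after time reversal, (11).

For (1), replace $G$ by $G\circ P_N$, where $P_N$ is the projection onto the disc of radius $N$ in $\mathbb R^2$. This function is Lipschitz and bounded by $M$. By (18), the resulting solution satisfies

$$
|X|_t^5\le C+C\int_0^t|X|_s^5\,ds
$$

with $C$ independent of $N$. By Gronwall's inequality the projection is inactive for large $N$, so $X$ solves (1).

Uniqueness for (3) follows from Lemma 1. Uniqueness for (1) follows from (8) with $v=0$, taking the bounded solution as $\bar X$. □

## 3 A test problem

The following example explains the correction in Remark 1, and also why we avoid maximum-norm estimates for $\theta_h$.

Let $\Omega=(0,1)^3$, and let $\Gamma_1$ consist of the faces $x_3=1$ and $x_3=0$. On the first face put $\beta=1$ and $\theta_w=\cos\pi x_1$. On the second put $\beta=0$ and $\theta_w=1$. Let all physical constants and weights equal $1$, and choose

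$$
u_a=0,\quad u_b=1,\quad\theta_0=0,\quad\theta_d=-1,\quad f_d=0,\quad G(\theta,f)=-\lambda\sin^2\theta
$$

with $\lambda>0$. Assumptions (A1)–(A4) hold. For $\bar u=0$ we have $\bar X=0$, $\bar q=0$, $\bar p=T-t$ and $d=0$, so (12) is satisfied.

The linearized state is independent of $\lambda$. It is given by $f_h=0$ and $\theta_h=\eta(x_3,t)\cos\pi x_1$, where

$$
\eta_t-\eta_{x_3x_3}+\pi^2\eta=0,\qquad\eta_{x_3}(0,t)=0,\qquad\eta_{x_3}(1,t)=h(t),\qquad\eta(\cdot,0)=0.
$$

Since $\theta_h$ has mean zero on both faces, the boundary term of $\mathcal Q$ vanishes, with or without the factor $\beta$. Hence

$$
\mathcal Q(h)=\|h\|_2^2+\iint_Q\big(1-2\lambda(T-t)\big)\theta_h^2\,dx\,dt.
$$

**The strongly active set.** Fix $\lambda$ so large that $\mathcal Q(1)<0$. By (17), $\bar u$ is not a local minimizer, even in $L^\infty(0,T)$. If $\beta$ is omitted from the definition of $A_\tau$, then $d$ is replaced by $T-t$, and the set becomes $(0,T-\tau)$ for $\tau<T$. Whenever $h$ vanishes on this interval, so does $\theta_h$. For $\tau\le1/(2\lambda)$ we then get $\mathcal Q(h)\ge\|h\|_2^2$. The condition without $\beta$ therefore holds at a stationary control that is not a local minimizer.

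**The maximum norm.** The proof of Theorem 5 in [9] uses a bound of the form $\|\theta_h\|_{L^\infty(Q)}\le c\|h\|_2$. In the present example, separation of variables gives

$$
\eta(1,T)=\int_0^TH(T-t)h(t)\,dt,\qquad H(t)=\sum_{m\in\mathbb Z}e^{-\pi^2(1+m^2)t}.
$$

As $t\downarrow0$ we have $H(t)\sim(\pi t)^{-1/2}$, so $H\notin L^2(0,T)$. Since $\theta_h$ is continuous on $\bar Q$ for bounded $h$, no such bound holds. The $L^2$-continuity of the second variation, which [9] deduces from that bound, is nevertheless true. It follows from Lemma 1 and (13).

## 4 Conclusions

Under (A1)–(A4), the second-order sufficiency theorem of [9], with the factor $\beta$ restored, follows from an energy estimate and an exact expansion of the cost at the reference control. The same argument gives the cubic lower bound (14) on all of $U_{\rm ad}$, and hence quadratic growth in an $L^2$-neighbourhood. We have used the smoothness and global boundedness of $G$ in (6). Rate laws that violate (A2), such as the one used for the computations in [9], are not covered.
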